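\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,makecell,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Sharp Generalized McDiarmid Inequality: Optimal Constants for Non-Uniform Unbounded Differences and Sample Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birrell recently extended McDiarmid's inequality to unbounded one-component differences that depend non-uniformly on an earlier variable, and noted that the extension has worse constants than the classical result. We prove a stronger inequality under weaker hypotheses. 1) It improves on Birrell's bound for every choice of the H\"older exponents in that bound, and it reduces exactly to McDiarmid's inequality for bounded differences. 2) Its variance constant is optimal for every distribution of the non-uniform bounding function. 3) It has a companion, a comparison with infinitely divisible laws, which needs no exponential moments and is exact for every law and test function that it covers. The main tool converts any monotone variance bound, stated in terms of the distance between two independent copies, into a moment generating function bound with the same constants. We deduce uniform laws of large numbers with sample reuse. For denoising score matching, we also improve the rate in the number of training samples to $n^{-1/2}$, with no spatial smoothness of the score model.
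\end{abstract}

\section{Introduction}
This paper determines the best constants in McDiarmid-type inequalities \cite{mcd} with unbounded, non-uniform one-component differences. The motivating problems pair each training sample $X_i$ with $m$ auxiliary samples $Y_{i,j}$. One then has to control the uniform law of large numbers (ULLN) errors
\begin{align}\label{eq:phi}
\phi_\pm\coloneqq\sup_{g\in\mathcal G}\Big\{\pm\Big(\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g(X_i,Y_{i,j})-E_{P_X\times P_Y}[g]\Big)\Big\}\,,
\end{align}
whose sum also bounds the excess risk in stochastic optimization. The effect of changing $Y_{i,j}$ depends on $X_i$ and is typically unbounded.

For a function $\phi$ with mean-difference bounds $h_{\X_i}(x,\tilde x)$ and $h_{\Y_{i,j}}(x_i,y,\tilde y)$, the main theorem of Birrell \cite[Theorem 2.1]{B} states that, for conjugate exponents $p_i,q_i$,
\begin{align}\label{eq:old}
\E e^{\lambda(\phi-\E\phi)}\le\prod_{i=1}^n\Big(\int\cosh(\lambda p_ih_{\X_i})\,dP_{X_i}^2\Big)^{1/p_i}\Big\|\prod_{j}\int\cosh(\lambda h_{\Y_{i,j}})\,dP_{Y_{i,j}}^2\Big\|_{L^{q_i}(P_{X_i})}.
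\end{align}
This bound has three shortcomings. The hyperbolic cosine loses a factor of $4$ in the exponent when the bounds are constant, as discussed in \cite{kont,B0,B}. H\"older's inequality causes a further loss. Finally, the bound is vacuous without exponential moments.

We address all three. The starting point is an extension of Hoeffding's lemma to unbounded variables. Throughout, $\psi(t)\coloneqq e^t-1-t$, $U'$ is an independent copy of $U$, and $D\coloneqq|U-U'|$. A special case of Lemma \ref{lem:transfer} gives, for every integrable $U$ and all $c,\lambda\ge0$,
\begin{align}
\E e^{\lambda(U-\E U)}\le e^{\lambda^2c^2/8}\Big(1+\tfrac12\E\big[\psi(\lambda D)1_{D>c}\big]\Big)\,.
\end{align}
If $D\le c$ this is Hoeffding's lemma. If $c=0$ it is exact to second order in $\lambda$ and improves on $\E\cosh(\lambda D)$.

\subsection{Summary of the Main Results}
\begin{enumerate}
\item Theorem \ref{thm:main} is the new moment generating function (MGF) bound. Corollary \ref{cor:compare} shows that it implies both \eqref{eq:old} and McDiarmid's inequality.
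\item Lemma \ref{lem:transfer} turns variance inequalities into MGF inequalities with the same constants.
\item Theorem \ref{thm:opt} shows that the resulting variance constant $v(\mu)$ is optimal for every law $\mu$ of the non-uniform bounding function. The constant in \eqref{eq:old} is always between $2v(\mu)$ and $4v(\mu)$, before the H\"older loss is counted.
\item Theorem \ref{thm:levy} compares $\phi-\E\phi$ with an infinitely divisible variable. The comparison is exact and allows polynomial tails.
\item Theorem \ref{thm:ulln} gives the corresponding bounds for ULLN and stochastic optimization problems.
\item Theorem \ref{thm:dsm} replaces the term $\mathrm{polylog}(n)\,n^{-(k'+1)/d_*}$ in the denoising score matching (DSM) bound of \cite[Theorem 4.1]{B}, where $d_*>2(k'+1)$, by $O(n^{-1/2})$.
\end{enumerate}

\subsection{Related Works}
The closest work is \cite{B}, from which we take the setting and the applications. It builds on \cite{kont,B0}, and we use the same martingale decomposition as those papers. The entropy-method bounds of \cite{MP} and the heavy-tailed bounds of \cite{LL} give explicit tail estimates under moment conditions that are uniform in the other variables. So does the recent one-sided inequality \cite{EEP} for functions bounded above. Self-normalized inequalities such as \cite{KS} allow random difference bounds, but their variance proxy is the full mean squared difference, as in \eqref{eq:old}. The refinements in \cite{EVG} concern bounded differences. Table \ref{tab} compares the results nearest to ours.

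Theorem \ref{thm:levy} belongs to the line of comparison inequalities of Bentkus \cite{bentkus}, Pinelis \cite{P1,P2} and Klein, Ma and Privault \cite{KMP}. Exact Gaussian-plus-Poisson comparisons for summands bounded above appear in \cite{P2}. Our test functions, and the passage from them to tail bounds, come from Pinelis's work. For constant difference bounds, \cite{P1} allows fifth powers where we need sixth powers, so we claim nothing new in that case. Working on an event where the predictable characteristics are bounded goes back to Freedman \cite{freedman}. We also use Gaussian interpolation and the mass-shifting argument of Motzkin and Straus \cite{MS}.

Section \ref{sec:dsm} adapts the observation of \cite{GGNP} that Gaussian-smoothed empirical measures converge at rate $n^{-1/2}$. For the other sources of error in diffusion models, see \cite{oko,CBB}.

\begin{table}[ht]
\centering\small
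\caption{The variance proxy that each method assigns to a component with bounding function $h$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method&Tails&\makecell{Non-uniform in\\earlier variables}&\makecell{Variance\\proxy}&\makecell{Value for\\$h\equiv c$}\\\hline\hline
Theorems \ref{thm:main}, \ref{thm:levy}&MGF or polynomial&all&$v(h)\le\frac12\E h^2$&$c^2/4$\\\hline
Birrell \cite{B}&MGF&one per group&$\ge\E h^2$&$c^2$\\\hline
Birrell \cite{B0}&MGF&no&$\ge\E h^2$&$c^2$\\\hline
Kontorovich \cite{kont}&sub-Gaussian&no&$\ge\E h^2$&$c^2$\\\hline
McDiarmid \cite{mcd}&bounded&no&$\|h\|_\infty^2/4$&$c^2/4$\\\hline
\end{tabular}
\end{table}

\section{A Sharp Generalized McDiarmid Inequality via Variance Splittings}
We first allow each bounding function to depend on all earlier variables, and then specialize to sample reuse.

\begin{assumption}\label{A1}
$Z_1,\dots,Z_N$ are independent with laws $P_k$, and $\phi$ is measurable with $\phi(Z)\in L^1(\PP)$. Put $\phi_k(z^{1:k})\coloneqq\E[\phi(z^{1:k},Z^{k+1:N})]$. There are measurable $[0,\infty]$-valued functions $h_k$ such that, for almost all arguments,
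\begin{align}
|\phi_k(z^{1:k-1},z)-\phi_k(z^{1:k-1},\tilde z)|\le h_k(z^{1:k-1},z,\tilde z)\,.
\end{align}
\end{assumption}

\begin{assumption}\label{A2}
Assumption \ref{A1} holds for the list $X_1,Y_{1,1},\dots,Y_{1,m_1},\dots,X_n,Y_{n,1},\dots,Y_{n,m_n}$. The bounding function of $X_i$ has the form $h_{\X_i}(x,\tilde x)$, and that of $Y_{i,j}$ has the form $h_{\Y_{i,j}}(x_i,y,\tilde y)$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} is \cite[Assumption 1]{B}, with its conditions required only almost everywhere.
\end{remark}

\begin{definition}
A \emph{splitting} is a pair $\s=(\sigma,b)$, where $\sigma\ge0$ and $b:[0,\infty)\to[0,\infty)$ is non-decreasing with $b(r)\le r^2/2$, such that
\begin{align}\label{eq:split}
\Var(U)\le\sigma^2+\E[b(D)]\quad\text{for every finitely supported real }U\,.
\end{align}
\end{definition}

By Lemma \ref{lem:cap} below, the restriction $b(r)\le r^2/2$ loses no generality, and
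\begin{align}\label{eq:sc}
\s_c\coloneqq(c/2,b_c)\,,\qquad b_c(r)\coloneqq\min\{r^2/2,\;r(r-c)_+\}\,,
\end{align}
is a splitting for each $c\ge0$. For $\lambda>0$ define
\begin{align}
\kappa_\s(\lambda,r)&\coloneqq e^{\lambda^2\sigma^2/2}\Big(1+b(r)\frac{\psi(\lambda r)}{r^2}\Big)\,,\\
\Gamma_\s(\lambda,w,\tilde w,r)&\coloneqq\min\{w,\tilde w\}\,\kappa_\s(\lambda,r)+\tfrac12|w-\tilde w|\,e^{\lambda r}\,.
\end{align}
Here $\psi(\lambda r)/r^2$ is extended continuously to $r=0$, and $b,\kappa_\s,\Gamma_\s$ equal $\infty$ if an argument is infinite. Both kernels are non-decreasing in $r$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{A1}, let $\lambda>0$ and let $\s_k$ be splittings, which may depend on $z^{1:k-1}$ in a jointly measurable way. Set $W_N\coloneqq1$ and
\begin{align}\label{eq:rec}
W_{k-1}(z^{1:k-1})\coloneqq\int\Gamma_{\s_k}\big(\lambda,W_k(z^{1:k-1},z),W_k(z^{1:k-1},\tilde z),h_k(z^{1:k-1},z,\tilde z)\big)P_k^2(dz\,d\tilde z)\,.
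\end{align}
Then, for all $\epsilon>0$,
\begin{align}\label{eq:main}
\E e^{\pm\lambda(\phi-\E\phi)}\le W_0\,,\qquad\PP\big(\pm(\phi-\E\phi)\ge\epsilon\big)\le e^{-\lambda\epsilon}W_0\,.
\end{align}
Under Assumption \ref{A2}, with splittings $\s_i$ for $X_i$ and $\s_{i,j}(x_i)$ for $Y_{i,j}$, we have $W_0=\prod_{i=1}^nM_i(\lambda)$, where
\begin{align}
M_i(\lambda)&\coloneqq\int\Gamma_{\s_i}\big(\lambda,w_i(x),w_i(\tilde x),h_{\X_i}(x,\tilde x)\big)P_{X_i}^2(dx\,d\tilde x)\,,\label{eq:Mi}\\
w_i(x)&\coloneqq\prod_{j=1}^{m_i}\int\kappa_{\s_{i,j}(x)}\big(\lambda,h_{\Y_{i,j}}(x,\cdot,\cdot)\big)\,dP_{Y_{i,j}}^2\,.\notag
\end{align}
\end{theorem}

\begin{remark}
The kernel $\kappa_\s$ replaces the hyperbolic cosine in \eqref{eq:old}, and $\Gamma_\s$ replaces H\"older's inequality. No exponents have to be chosen.
\end{remark}

\begin{proof}
Lemma \ref{lem:transfer} below shows that, for every integrable $U$,
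\begin{align}\label{eq:one}
\E e^{\lambda(U-\E U)}\le\E\kappa_\s(\lambda,D)\,.
\end{align}
We first extend this to a weight $W\ge0$ that may depend on $U$. If $(U',W')$ is an independent copy of $(U,W)$, we claim that
\begin{align}\label{eq:weight}
\E\big[We^{\lambda(U-\E U)}\big]\le\E\Gamma_\s(\lambda,W,W',D)\,.
\end{align}
We may assume $W<\infty$ a.s. Each side is the integral over $t>0$ of the same expression with $1_{W>t},1_{W'>t}$ in place of $W,W'$. So we may take $W=1_A$ and $W'=1_{A'}$. Let $p=\PP(A)$. The case $p=0$ is trivial and $p=1$ is \eqref{eq:one}. Otherwise
\[
U-\E U=p\,(U-\E[U|A])+(1-p)(U-\E[U|A^c])\,.
\]
We use convexity of the exponential, and then apply \eqref{eq:one} under $\PP(\cdot|A)$ to the first term and Jensen's inequality to the second:
\begin{align*}
\E\big[1_Ae^{\lambda(U-\E U)}\big]&\le p^2\,\E\big[e^{\lambda(U-\E[U|A])}\,\big|\,A\big]+(1-p)\,\E\big[1_Ae^{\lambda(U-\E[U|A^c])}\big]\\
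&\le\E[1_A1_{A'}\kappa_\s(\lambda,D)]+\E\big[1_A(1-1_{A'})e^{\lambda(U-U')}\big]\,.
\end{align*}
By symmetry the last term is at most $\frac12\E[|1_A-1_{A'}|e^{\lambda D}]$. This proves \eqref{eq:weight}.

Now fix $z^{1:k-1}$ and apply \eqref{eq:weight} to $U=\pm\phi_k(z^{1:k-1},Z_k)$ and $W=W_k(z^{1:k-1},Z_k)$. For almost every $z^{1:k-1}$ we have $D\le h_k$ a.s. Monotonicity of $\Gamma_{\s_k}$ in $r$ gives
\[
\E\big[W_ke^{\pm\lambda(\phi_k-\phi_{k-1})}\,\big|\,Z^{1:k-1}\big]\le W_{k-1}\,.
\]
Iterating from $k=N$ down to $k=1$ and applying Markov's inequality proves \eqref{eq:main}.

Finally, $\Gamma_\s$ is positively homogeneous in $(w,\tilde w)$, and $\Gamma_\s(\lambda,w,w,r)=w\kappa_\s(\lambda,r)$. Under Assumption \ref{A2}, running \eqref{eq:rec} backwards through $Y_{i,m_i},\dots,Y_{i,1}$ therefore turns a constant $C$ into $Cw_i(x_i)$. The step for $X_i$ turns this into $CM_i(\lambda)$.
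\end{proof}

\begin{corollary}\label{cor:compare}
Let Assumption \ref{A2} hold.
\begin{enumerate}
\item If every splitting is $\s_0$, then $M_i(\lambda)$ is at most the $i$th factor in \eqref{eq:old}, for every $p_i\in[1,\infty)$.
\item If $h_k\le c_k$ for constants $c_k$, then the splittings $\s_{c_k}$ give $W_0=\exp(\lambda^2\sum_kc_k^2/8)$. This yields McDiarmid's tail bound $\exp(-2\epsilon^2/\sum_kc_k^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $w\ge\tilde w$, $t=\lambda r$ and conjugate exponents $p,q$, H\"older's inequality on two points gives
\begin{align}\label{eq:G0}
\Gamma_{\s_0}(\lambda,w,\tilde w,r)=\frac{we^t+\tilde w(1-t)}2\le\frac{we^t+\tilde we^{-t}}2\le\Big(\frac{w^q+\tilde w^q}2\Big)^{1/q}\cosh(pt)^{1/p}\,,
\end{align}
with the usual reading for $q=\infty$. In particular $\kappa_{\s_0}(\lambda,r)\le\cosh(\lambda r)$, so $w_i$ is at most the product over $j$ in \eqref{eq:old}. Integrating \eqref{eq:G0} and applying H\"older's inequality under $P_{X_i}^2$ proves the first claim. The second holds because $b_c=0$ on $[0,c]$.
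\end{proof}

\subsection{From Variance Bounds to MGF Bounds}
Following \cite{P1}, let $\mathcal H$ be the class of finite functions $f(x)=\int(x-a)_+^6\,\nu(da)$ with $\nu$ a positive Borel measure. It contains $e^{\lambda x}$ for $\lambda>0$ and $(x-a)_+^p$ for $p\ge6$. Write
\[
Qf(x,r)\coloneqq\int_0^1(1-u)f''(x+ur)\,du\,,
\]
which equals $(f(x+r)-f(x)-rf'(x))/r^2$ for $r>0$. For $f\in\mathcal H$ this is non-negative, non-decreasing in $r$ and convex in $x$. Let $G$ denote an independent standard normal variable.

\begin{lemma}\label{lem:transfer}
Let $(\sigma,b)$ be a splitting, let $f\in\mathcal H$, and suppose $F(x)\coloneqq\E f(x+\sigma G)$ is finite for all $x$. Then for every integrable $U$,
\begin{align}\label{eq:transfer}
\E f(U-\E U)\le F(0)+\E[b(D)\,QF(0,D)]\,.
\end{align}
For $f(x)=e^{\lambda x}$ this is \eqref{eq:one}.
\end{lemma}

\begin{remark}
Conversely, letting $\lambda\to0$ in \eqref{eq:one} returns \eqref{eq:split}. Thus, for non-decreasing $b$ with $0\le b(r)\le r^2/2$, the MGF inequality holds for all $U$ and $\lambda$ if and only if the variance inequality holds.
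\end{remark}

\begin{proof}
By Tonelli's theorem it suffices to treat $f(x)=(x-a)_+^6$. Truncating $U$ to $[-T,T]$ does not increase $D$, so by Fatou's lemma we may assume that $U$ is bounded. We also center it, so that $\E U=0$.

Let $g\in C^2$ be such that $g',g''\ge0$ and both $(g')^{1/4}$ and $g''$ are convex. Write $g[x,y]\coloneqq\int_0^1g'(x+t(y-x))\,dt$ for the divided difference. Steps 1 and 2 prove that
\begin{align}\label{eq:stein}
\E[Ug(U)]\le\sigma^2\,\E g'(U)+\E\big[b(D)\,g[0,D]\big]\,.
\end{align}
With $\bar b(r)\coloneqq r^2/2-b(r)\ge0$, we have
\[
\E[Ug(U)]=\tfrac12\E\big[D^2g[U,U']\big]=\E\big[\bar b(D)g[U,U']\big]+\E\big[b(D)g[U,U']\big]\,.
\]

\emph{Step 1: the first term.} Condition \eqref{eq:split} says that $\int\bar b(|x-y|)\,P^2(dx\,dy)\le\sigma^2$ for finitely supported laws $P$. Uniform two-point laws give $\bar b\le2\sigma^2$. The condition extends to every law $P$: apply it to the empirical measure of $\ell$ samples, take expectations and let $\ell\to\infty$. For bounded measurable $\gamma\ge0$, reweighting the law of $U$ by $\gamma$ then gives
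\[
\E[\bar b(D)\gamma(U)\gamma(U')]\le\sigma^2(\E\gamma(U))^2\,.
\]
Since $(x+y)^2=(x-y)^2+4xy$, it follows that
\begin{align}\label{eq:near}
\E\big[\bar b(D)(\gamma(U)+\gamma(U'))^2\big]\le4\sigma^2\Var(\gamma(U))+4\sigma^2(\E\gamma(U))^2=4\sigma^2\,\E[\gamma(U)^2]\,.
\end{align}
Put $\alpha=g'(x)^{1/4}$ and $\beta=g'(y)^{1/4}$. Convexity of $(g')^{1/4}$ gives
\[
g[x,y]\le\frac{\alpha^4+\alpha^3\beta+\alpha^2\beta^2+\alpha\beta^3+\beta^4}5=\frac{(\alpha^2+\beta^2)^2}4-\frac{(\alpha-\beta)^4}{20}\,.
\]
Taking $\gamma=\sqrt{g'}$ on the range of $U$ in \eqref{eq:near}, we obtain $\E[\bar b(D)g[U,U']]\le\sigma^2\E g'(U)$.

\emph{Step 2: the second term.} Fix $y$. For $x<y$,
\[
g[x,y]-g[0,y-x]=xH_y(x)\,,\qquad H_y(x)\coloneqq\int_0^1\!\!\int_0^1g''(xs+(y-x)t)\,ds\,dt\,.
\]
By symmetry and $b(0)=0$,
\[
\E\big[b(D)(g[U,U']-g[0,D])\big]=2\,\E\big[b((U-U')_+)\,U'H_U(U')\big]\,.
\]
Condition on $U=y$. If $y\le0$ the integrand is non-positive, because $H_y\ge0$. Suppose $y>0$. The function $H_y$ is convex and $H_y(0)=H_y(y)$. Hence $H_y\le H_y(0)$ on $[0,y]$ and $H_y\ge H_y(0)$ on $(-\infty,0]$. So $xH_y(x)\le xH_y(0)$ for all $x<y$, and the conditional expectation is at most
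\[
H_y(0)\,\E[b((y-U')_+)\,U']\le0\,.
\]
The last inequality holds because $U'$ is centered and $x\mapsto b((y-x)_+)$ is non-increasing. This proves \eqref{eq:stein}.

\emph{Step 3: interpolation.} For $t\in[0,1]$ let $F_t(x)\coloneqq\E f(x+\sigma\sqrt{1-t^2}\,G)$ and $\Phi(t)\coloneqq\E F_t(tU)$. Then $\Phi(0)=F(0)$, $\Phi(1)=\E f(U)$ and $\partial_tF_t=-t\sigma^2F_t''$. Take $g(x)=F_t'(tx)$, so that
\[
g'(x)=30t\,\E\big(tx+\sigma\sqrt{1-t^2}\,G-a\big)_+^4\,.
\]
Minkowski's inequality shows that $(g')^{1/4}$ is convex. Also $g''$ is a positive mixture of cubes of positive parts, so it is non-negative and convex. By \eqref{eq:stein},
\[
\Phi'(t)=\E[Ug(U)]-\sigma^2\E g'(U)\le\E\Big[b(D)\int_0^tF_t''(uD)\,du\Big]\,.
\]
Since $f''$ is convex, Jensen's inequality gives $F_t''\le F''$. Integrating over $t\in[0,1]$ yields \eqref{eq:transfer}.
\end{proof}

\subsection{Explicit and Optimal Splittings}
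\begin{lemma}\label{lem:cap}
Let $\beta:[0,\infty)\to[0,\infty]$ be non-decreasing with $\beta(0)=0$, and suppose $\Var(U)\le\sigma^2+\E\beta(D)$ for all finitely supported $U$. Then $(\sigma,\min\{\beta(r),r^2/2\})$ is a splitting. In particular, each $\s_c$ in \eqref{eq:sc} is a splitting.
\end{lemma}
\begin{proof}
Put $\bar b(r)=(r^2/2-\beta(r))_+$ and fix distinct points $u_1,\dots,u_\ell$. We must bound $\sum_{i,j}p_ip_j\bar b(|u_i-u_j|)$ by $\sigma^2$ for all probability vectors $p$. Take a maximizer of minimal support.

If $\bar b(|u_i-u_j|)=0$ for two distinct support points, the form is affine when mass is moved between them. One of the two could then be emptied without lowering the value, contradicting minimality. Hence $\bar b(r)=r^2/2-\beta(r)$ at all distances within the support. The maximum therefore equals $\Var(U)-\E\beta(D)$ for some $U$, and is at most $\sigma^2$.

For the second claim, write the law of $U$ as an equal mixture of its lower and upper halves, splitting an atom at the median if necessary. Let $U_-\le U_+$ be independent draws from the halves and put $\Delta=U_+-U_-$. Then
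\[
\Var(U)=\tfrac12\E\Delta^2-\tfrac14(\E\Delta)^2\le\tfrac{c^2}4+\tfrac12\E[\Delta(\Delta-c)]\le\tfrac{c^2}4+\E[D(D-c)_+]\,.
\]
The last step uses that $U$ and $U'$ come from different halves with probability $1/2$. Now take $\beta(r)=r(r-c)_+$.
\end{proof}

For a law $\mu$ on $[0,\infty)$ with second moment $m_2<\infty$, define
\begin{align}
v(\mu)\coloneqq\inf\Big\{\sigma^2+\int b\,d\mu:(\sigma,b)\text{ is a splitting}\Big\}\,.
\end{align}
We write $v(h)$ when $\mu$ is the law of $h$. Since $\kappa_\s(\lambda,r)=1+\frac{\lambda^2}2(\sigma^2+b(r))+O(\lambda^3)$, this is the variance proxy that Theorem \ref{thm:main} assigns to a component. The hyperbolic cosine assigns $m_2$. We have
\begin{align}
m_2/4\le v(\mu)\le m_2/2\,.
\end{align}
The upper bound comes from $\s_0$, and the lower bound from $2\sigma^2+b(r)\ge r^2/2$.

\begin{theorem}\label{thm:opt}
\leavevmode
\begin{enumerate}
\item Fix $n,m$ and $\mu$ with $m_2<\infty$. Consider all $\phi$ satisfying Assumption \ref{A2} with $m_i=m$, $h_{\X_i}=0$, and each $h_{\Y_{i,j}}(X_i,Y_{i,j},Y_{i,j}')$ stochastically dominated by $\mu$. Then
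\[
\sup\Var(\phi)=nm\,v(\mu)\,.
\]
The supremum is approached by sums of $n$ bounded i.i.d.\ terms whose law does not depend on $n$.
\item Fix $\lambda>0$. Suppose \eqref{eq:weight} holds with a real-valued kernel $\Gamma(w,\tilde w,r)$ that is symmetric in $(w,\tilde w)$ and satisfies $\Gamma(w,w,0)=w$. Then $\Gamma\ge\Gamma_{\s_0}$ everywhere.
\item If $(c/2,b)$ is a splitting and $b=0$ on $[0,c]$, then $b\ge b_c$ on $[0,2c]$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part 1 and the central limit theorem, no inequality based on the law of a non-uniform bounding function can have a smaller variance constant than $v(\mu)$. The proof also shows that no non-decreasing replacement for $\cosh$ can have a smaller second-order term, for any $\mu$.
\end{remark}

The proof is in Appendix \ref{app}. Its main point is that splittings are the Lagrange multipliers of the problem of maximizing the variance.

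\subsection{Concentration Inequalities without Exponential Moments}
For a finite measure $K$ on $[0,\infty)$, let $L_K$ be the centered infinitely divisible variable with
\[
\log\E e^{i\tau L_K}=\int\frac{e^{i\tau r}-1-i\tau r}{r^2}\,K(dr)\,,
\]
where the integrand is $-\tau^2/2$ at $r=0$. Its variance is the mass of $K$, and the atom at $0$ gives its Gaussian part. Write $\overline K(r)$ for the mass of $[r,\infty]$, and $R\preceq K$ if $\overline R(r)\le\overline K(r)$ for all $r\ge0$.

\begin{theorem}\label{thm:levy}
Under Assumption \ref{A1}, let $\s_k=(\sigma_k,b_k)$ be as in Theorem \ref{thm:main}. Define the random measures
\[
K_k\coloneqq\sigma_k^2\delta_0+\int b_k(h_k)\,\delta_{h_k}\,dP_k^2\,,
\]
which are functions of $Z^{1:k-1}$. Fix a finite measure $K$ on $[0,\infty)$ and let $A\coloneqq\{\sum_kK_k\preceq K\}$. Then
\begin{align}\label{eq:levy}
\E\big[1_Af(\pm(\phi-\E\phi))\big]\le\E f(L_K)\quad\text{for all }f\in\mathcal H\,.
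\end{align}
For every $K$ and $f$, the right-hand side is the supremum of the left-hand side over all $N$ and all systems with $\PP(A)=1$. Moreover, if $q$ is any positive log-concave majorant of $x\mapsto\PP(L_K\ge x)$ on $\mathbb R$, then
\begin{align}\label{eq:tail}
\PP\big(\pm(\phi-\E\phi)\ge\epsilon\big)\le\PP(A^c)+\min\Big\{\inf_{a<\epsilon}\frac{\E(L_K-a)_+^6}{(\epsilon-a)^6},\;6.23\,q(\epsilon)\Big\}\,.
\end{align}
\end{theorem}

\begin{remark}
For bounding functions with $p>6$ moments, one can take $\overline K(r)=\min\{V,Mr^{2-p}\}$. Then $A$ occurs whenever
\[
\sum_k\Big(\sigma_k^2+\int b_k(h_k)\,dP_k^2\Big)\le V\quad\text{and}\quad\frac12\sum_k\int h_k^p\,dP_k^2\le M\,.
\]
In the sample reuse setting of Theorem \ref{thm:main}, both quantities are sums of $n$ independent terms.
\end{remark}

\begin{proof}
It suffices to treat the plus sign and $f(x)=(x-a)_+^6$. If $\int r^4K(dr)=\infty$, the large positive jumps make $\E f(L_K)$ infinite. Otherwise every $L_R$ with $R\preceq K$ has a finite sixth moment \cite[Theorem 25.3]{sato}. Then $f_R(x)\coloneqq\E f(x+L_R)$ lies in $\mathcal H$, and Dynkin's formula applies with generator $\mathcal A_RF(x)=\int QF(x,r)R(dr)$.

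We use two consequences of that formula. First, for $R\preceq R'\preceq K$,
\[
\tfrac d{dt}f_{(1-t)R+tR'}=(\mathcal A_{R'}-\mathcal A_R)f_{(1-t)R+tR'}\ge0\,,
\]
because $QF(x,\cdot)$ is non-negative and non-decreasing for $F\in\mathcal H$. Thus $f_R\le f_{R'}$. Second, for $R+J\preceq K$, convexity of $\mathcal A_Jf_R$ gives
\[
f_{R+J}(x)=f_R(x)+\int_0^1\E\,\mathcal A_Jf_R(x+L_{tJ})\,dt\ge f_R(x)+\mathcal A_Jf_R(x)\,.
\]
Combine the second fact, applied to $R+\sigma_k^2\delta_0$ and $J=K_k-\sigma_k^2\delta_0$, with Lemma \ref{lem:transfer}. Whenever $R+K_k\preceq K$, we obtain
\begin{align}\label{eq:step}
\E\big[f_R(x+\phi_k-\phi_{k-1})\,\big|\,Z^{1:k-1}\big]\le f_{R+K_k}(x)\,.
\end{align}
Here $R$ and $x$ may depend on $Z^{1:k-1}$.

Let $T_k\coloneqq\overline K-\sum_{j\le k}\overline K_j$ and $A_k\coloneqq\{T_k(r)\ge0\text{ for all }r\ge0\}$. These events decrease, and $A_N=A$. On $A_k$ the function $r\mapsto\inf_{0\le u\le r}T_k(u)$ is non-increasing, left-continuous and tends to $0$. It therefore equals $\overline R_k$ for a measure $R_k\preceq K$, with $R_0=K$. By left-continuity, rational arguments suffice in these definitions, so $A_k$ and $R_k$ are measurable functions of $Z^{1:k-1}$.

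For $u\le r$ we have
\[
\overline R_k(r)+\overline K_k(r)\le T_k(u)+\overline K_k(u)=T_{k-1}(u)\,.
\]
Hence $R_k+K_k\preceq R_{k-1}$ on $A_k$. By \eqref{eq:step} and monotonicity of $f_R$ in $R$, the process $1_{A_k}f_{R_k}(\phi_k-\phi_0)$ is a supermartingale. It starts at $\E f(L_K)$, and $f_{R_N}\ge f$ by Jensen's inequality. This proves \eqref{eq:levy}.

For exactness, first let $K=\sigma^2\delta_0+\sum_\ell\theta_\ell r_\ell^2\delta_{r_\ell}$ have finite support. Take
\[
\phi=\sigma n^{-1/2}\sum_{i\le n}\varepsilon_i+\sum_\ell r_\ell\sum_{i\le n}B_{\ell,i}\,,
\]
with independent uniform signs $\varepsilon_i$ and $B_{\ell,i}\sim\mathrm{Bernoulli}(\theta_\ell/n)$. For the signs use $h=c=2\sigma/\sqrt n$ and $\s_c$. For the $B_{\ell,i}$ use $h=r_\ell1_{z\ne\tilde z}$ and $\s_0$. Then $\sum_kK_k\le K$, and $\phi-\E\phi\to L_K$ in law. Since $f$ is continuous and non-negative, $\liminf\E f(\phi-\E\phi)\ge\E f(L_K)$.

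For general $K$, let $K^{(j)}\preceq K$ be its image under $r\mapsto\min\{\lfloor jr\rfloor/j,j\}$. Then $L_{K^{(j)}}\to L_K$ in law, and the same conclusion follows.

The first bound in \eqref{eq:tail} is Markov's inequality. For the second, log-concavity gives $\beta$ with $q(x)\le q(\epsilon)e^{-\beta(x-\epsilon)}$ for all $x$. If $\beta\le0$, letting $x\to-\infty$ gives $q(\epsilon)\ge1$, and there is nothing to prove. Otherwise, integrating the tail with $a=\epsilon-6/\beta$ gives
\[
\E(L_K-a)_+^6\le6!\,(e/6)^6(\epsilon-a)^6q(\epsilon)\,,
\]
and $6!\,(e/6)^6<6.23$.
\end{proof}

\section{ULLN and Stochastic Optimization}
We return to \eqref{eq:phi}, with mutually independent $X_i\sim P_X$ and $Y_{i,j}\sim P_Y$. In this section and the next, $\phi_t\coloneqq t\phi_++(1-t)\phi_-$ for $t\in[0,1]$.

\begin{assumption}\label{A3}
$\mathcal G$ is a nonempty countable family of measurable functions. There are integrable $h_\X,h_\Y\ge0$ such that, for all $g\in\mathcal G$,
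\[
|g(x,y)-g(\tilde x,y)|\le h_\X(x,\tilde x,y)\,,\qquad|g(x,y)-g(x,\tilde y)|\le h_\Y(x,y,\tilde y)\,.
\]
With $\bar h(x,\tilde x)\coloneqq E_{P_Y}[h_\X(x,\tilde x,\cdot)]$, there is $B>0$ such that $E_{P_X^2}[e^{\bar h/B}]\le2$ and $E_{P_X\times P_Y^2}[e^{h_\Y/B}]\le2$.
\end{assumption}

\begin{theorem}\label{thm:ulln}
Under Assumption \ref{A3}, define
\[
v_m\coloneqq v(\bar h)+\frac{v(h_\Y)}m\,,\qquad I_m(\epsilon)\coloneqq\sup_{0\le\lambda\le1/(2B)}\Big\{\lambda\epsilon-\frac{v_m\lambda^2}2-32B^3\lambda^3\Big\}\,.
\]
Then $\PP(\pm(\phi_t-\E\phi_t)\ge\epsilon)\le e^{-nI_m(\epsilon)}$ for all $\epsilon>0$. If a measurable choice $g^*\in\mathcal G$ minimizes the empirical average up to an error $\epsilon^{\rm opt}$, then
\begin{align}\label{eq:opt}
\PP\Big(E_{P_X\times P_Y}[g^*]-\inf_{g\in\mathcal G}E_{P_X\times P_Y}[g]\ge2\epsilon+2\E\phi_{1/2}+\epsilon^{\rm opt}\Big)\le e^{-nI_m(\epsilon)}\,.
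\end{align}
\end{theorem}

\begin{remark}
For $0<\epsilon\le v_m/(2B)$ we have $I_m(\epsilon)\ge\epsilon^2/(2v_m)-32(B\epsilon/v_m)^3$. The corresponding constant from \eqref{eq:old} is at least $\E\bar h^2+\E h_\Y^2/m\ge2v_m$. We also dispense with the decomposition $h_\Y=h_{0,\Y}+r_\X k_\Y$ assumed in \cite[Theorem 3.1]{B}.

The constant $v_m$ is attained for every $m$. Let $\mathcal G$ consist of one function $u(x)w(y)$, with $u$ and $w\ge0$ sub-Gaussian, and use its exact differences as bounding functions. Then
\[
n\Var(\phi_+)=\Var(u)(\E w)^2+\frac{\E[u^2]\Var(w)}m=\frac12\E\bar h^2+\frac{\E h_\Y^2}{2m}\ge v_m\,.
\]
\end{remark}

\begin{proof}
The bound $|g(x,y)-g(\tilde x,\tilde y)|\le h_\X(x,\tilde x,y)+h_\Y(\tilde x,y,\tilde y)$ shows that each $g$, and $\phi_\pm$, are integrable. Changing $x_i$ changes $n\phi_t$ by at most $m^{-1}\sum_jh_\X(x_i,\tilde x_i,y_{i,j})$. Changing $y_{i,j}$ changes it by at most $h_\Y/m$. So $n\phi_t$ satisfies Assumption \ref{A2} with bounding functions $\bar h$ and $h_\Y/m$.

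Choose splittings $\s_X=(\sigma_X,b_X)$ and $\s_Y=(\sigma_Y,b_Y)$ that nearly attain $v(\bar h)$ and $v(h_\Y)$ and do at least as well as $\s_0$. Since $\E\bar h^2,\E h_\Y^2\le2B^2$, we have $\sigma_X,\sigma_Y\le B$. For the $Y$-components use the rescaled splitting $(\sigma_Y/m,\,b_Y(m\,\cdot)/m^2)$. The weight in \eqref{eq:Mi} is then
\[
w(x)=\Big(\int\kappa_{\s_Y}\big(\lambda/m,h_\Y(x,\cdot,\cdot)\big)\,dP_Y^2\Big)^m\ge1\,.
\]
Put $\bar w=(w(X)+w(X'))/2$. Using $\kappa_{\s_X}\ge1$ and $\frac12|w(X)-w(X')|\le\bar w-1$, we get
\[
M_i(\lambda)\le\widetilde M(\lambda)\coloneqq\E\big[\bar w\,\kappa_{\s_X}(\lambda,\bar h)+(\bar w-1)(e^{\lambda\bar h}-1)\big]\,.
\]
The function $\widetilde M$ is a power series with non-negative coefficients. Its terms of degree at most two are
\[
1+\frac{\lambda^2}2\Big(\sigma_X^2+\E b_X(\bar h)+\frac{\sigma_Y^2+\E b_Y(h_\Y)}m\Big)\,.
\]

We bound the rest by evaluating at $\lambda_0=1/(2B)$. Since $\kappa_\s(\lambda,r)\le e^{\lambda^2\sigma^2/2+\lambda r}$, Jensen's inequality gives $w(x)\le e^{1/8}\int e^{\lambda_0h_\Y(x,\cdot,\cdot)}dP_Y^2$ there. Hence $\|\bar w\|_2\le\sqrt2\,e^{1/8}$. Also $\|e^{\lambda_0\bar h}\|_2\le\sqrt2$, so the Cauchy--Schwarz inequality yields
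\[
\widetilde M(\lambda_0)\le2e^{1/8}(1+e^{1/8})<5\,.
\]
For $\lambda\le\lambda_0$, the terms of degree at least three therefore sum to at most $4(\lambda/\lambda_0)^3=32B^3\lambda^3$. Applying Theorem \ref{thm:main} and optimizing the splittings gives
\[
\log\E e^{\pm\lambda n(\phi_t-\E\phi_t)}\le n\big(v_m\lambda^2/2+32B^3\lambda^3\big)\,.
\]
This proves the first claim. The excess risk is at most $\phi_++\phi_-+\epsilon^{\rm opt}$, which gives \eqref{eq:opt}.
\end{proof}

\section{Application to Score-Based Generative Models}\label{sec:dsm}
The DSM objective considered in \cite{B} has the form
\[
g_\theta(x,y)\coloneqq\sum_{j=1}^J\eta_j\big\|s^\theta(\alpha_jx+\tau_jy,t_j)+y/\tau_j\big\|^2\,,\qquad P_Y=N(0,I_d)\,,
\]
with $\eta_j,\tau_j>0$ and $\alpha_j\in(0,1]$. In \cite[Theorem 4.1]{B} the bound on $\E\phi_\pm$ is of larger order than the fluctuations, so it would hide any gain in their constant. We reduce its dependence on the training sample to order $n^{-1/2}$.

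\begin{theorem}\label{thm:dsm}
Let $\Theta$ be a nonempty subset of the unit ball of a norm $|\cdot|$ on $\mathbb R^k$, let $s$ be jointly measurable, and let $\mathcal G=\{g_\theta:\theta\in\Theta\}$. Assume the following.
\begin{enumerate}
\item There are $\Lambda,q>0$ such that, for all $\theta,\theta',z,j$,
\[
\|s^\theta(z,t_j)\|\le\Lambda(1+\|z\|)\,,\qquad\|s^\theta(z,t_j)-s^{\theta'}(z,t_j)\|\le\Lambda(1+\|z\|^q)|\theta-\theta'|\,.
\]
\item $\|x\|$ is sub-Gaussian under $P_X$.
\item $P_X$ is carried by a measurable set $\X_*$ whose covering numbers satisfy $N(r,\X_*\cap\overline B_R(0),\|\cdot\|)\le(1+C_*R/r)^{d_*}$ for all $r,R>0$.
\end{enumerate}
Then the conclusions of Theorem \ref{thm:ulln} hold, and
\begin{align}\label{eq:dsm}
\E\phi_\pm\le\frac{A_*}{\sqrt n}+C\sqrt{\frac k{nm}}\,,
\end{align}
where $B$ and $C$ do not depend on $n,m,k$, and
\begin{align*}
A_*&\coloneqq3\sum_{j=1}^J\eta_j\sum_{R=1}^\infty\big(S_{j,R}^2+2\tau_j^{-2}\big)(1+C_*R/\tau_j)^{d_*/2}P_X(\|x\|\ge R-1)^{1/2}<\infty\,,\\
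S_{j,R}&\coloneqq\Lambda(1+R+\tau_j)+(\Lambda\tau_j+\tau_j^{-1})\sqrt{d+1}\,.
\end{align*}
\end{theorem}

\begin{remark}
At fixed confidence and with $\epsilon^{\rm opt}=0$, the excess risk is $O(n^{-1/2}+\sqrt{k/(nm)})$. The score model need not be continuous in $z$, and the ambient dimension enters the formula for $A_*$ only through $S_{j,R}$. The constant does grow like $\tau_j^{-2-d_*/2}$ as $\tau_j\to0$. For very small noise and moderate $n$, the mean bound of \cite{B} may be smaller, and it can then be inserted in \eqref{eq:opt} instead.
\end{remark}

\begin{proof}
We have $0\le g_\theta(x,y)\le C_1(1+\|x\|^2+\|y\|^2)$, so sub-exponential bounding functions $h_\X,h_\Y$ exist. The map $\theta\mapsto g_\theta(x,y)$ is Lipschitz with a constant $\ell(x,y)$ of polynomial growth. The suprema defining $\phi_\pm$ can therefore be taken over a countable dense subset of $\Theta$, and Theorem \ref{thm:ulln} and its proof apply.

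Let $\bar g_\theta(x)=E_{P_Y}[g_\theta(x,\cdot)]$, and let $\widehat P$ be the empirical measure of the $X_i$. Then
\[
\E\phi_\pm\le\E\sup_\theta|(\widehat P-P_X)\bar g_\theta|+\E\sup_\theta\Big\{\pm\frac1{nm}\sum_{i,j}\big(g_\theta(X_i,Y_{i,j})-\bar g_\theta(X_i)\big)\Big\}\,.
\]
The second term is handled as in \cite[Lemmas 3.3 and 3.4]{B}. Symmetrization conditional on the $X_i$, followed by Dudley's entropy bound, shows that it is at most a universal constant times $\|\ell\|_{L^2(P_X\times P_Y)}\sqrt{k/(nm)}$.

For the first term it suffices to treat one timestep with weight $1$, and we drop the index $j$. For each integer $R\ge1$, partition $\X_*\cap\{R-1\le\|x\|<R\}$ into at most $(1+C_*R/\tau)^{d_*}$ measurable cells, each contained in a ball of radius $\tau$.

Fix a nonempty cell $\mathcal C$ and the center $x_0$ of its ball, so that $\|x_0\|\le R+\tau$. For $x\in\mathcal C$ put
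\[
u=\alpha(x-x_0)/\tau\,,\qquad e_u(y)=e^{u\cdot y-\|u\|^2/2}\,,\qquad\rho_\theta(y)=s^\theta(\alpha x_0+\tau y,t)+y/\tau\,.
\]
Then $\|u\|\le1$ and $\|\rho_\theta\|_{L^4(P_Y)}\le S_R$. Shifting the Gaussian variable by $u$ gives
\[
\bar g_\theta(x)=\int\|\rho_\theta-u/\tau\|^2e_u\,dP_Y=\Big\langle\big(\|\rho_\theta\|^2,-2\rho_\theta/\tau,\tau^{-2}\big),\,\Psi(x)\Big\rangle\,,\qquad\Psi(x)\coloneqq(e_u,ue_u,\|u\|^2)\,,
\]
where the inner product is that of $L^2(P_Y)\oplus L^2(P_Y;\mathbb R^d)\oplus\mathbb R$.

The first vector has norm at most $S_R^2+2\tau^{-2}$. The second does not depend on $\theta$ and satisfies $\|\Psi(x)\|^2\le2e+1<9$. Independence gives $\E\|(\widehat P-P_X)(\Psi1_{\mathcal C})\|^2\le9P_X(\mathcal C)/n$, and so
\[
\E\sup_\theta|(\widehat P-P_X)(\bar g_\theta1_{\mathcal C})|\le3(S_R^2+2\tau^{-2})\sqrt{P_X(\mathcal C)/n}\,.
\]
Sum over the cells of each shell using the Cauchy--Schwarz inequality, and then over $R$ and $j$. This gives $A_*/\sqrt n$, and $A_*$ is finite by the sub-Gaussian assumption.
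\end{proof}

\section{Conclusion}
Unbounded and non-uniform differences do not force a loss in McDiarmid's constant. Theorem \ref{thm:main} contains both the classical inequality and that of \cite{B}, and its variance constant is optimal for every law of the non-uniform bounding function. Theorem \ref{thm:levy} keeps the same constants without exponential moments. We have not determined whether the sixth powers in that theorem can be replaced by fifth powers, as they can for bounded differences \cite{P1}.

\appendix
\section{Proof of the Optimality Theorem}\label{app}
\begin{proof}[Proof of Theorem \ref{thm:opt}]
\emph{Part 1.} By Step 1 in the proof of Lemma \ref{lem:transfer}, \eqref{eq:split} extends to all square-integrable $U$. Applying it conditionally to each martingale increment gives $\Var(\phi)\le nm\,v(\mu)$.

Let $v^*$ be the supremum of $\sum_\ell\pi_\ell\Var(U_\ell)$ over finite probability vectors $\pi$ and centered, finitely supported $U_\ell$ such that
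\begin{align}\label{eq:feas}
\sum_\ell\pi_\ell\,\PP(|U_\ell-U_\ell'|>t)\le\mu(t,\infty)\quad\text{for all }t\ge0\,.
\end{align}
Given such a family, let $X_i\sim\pi$ and let each $Y_{i,j}$ be a copy of the vector $(U_\ell)_\ell$. Take $\phi=\sum_{i,j}Y_{i,j}(X_i)$, so that $X_i$ selects a coordinate. Assumption \ref{A2} holds with $h_{\X_i}=0$ and $h_{\Y_{i,j}}(x,y,\tilde y)=|y(x)-\tilde y(x)|$. Moreover $\Var(\phi)=nm\sum_\ell\pi_\ell\Var(U_\ell)$. It remains to prove $v(\mu)\le v^*$.

This is trivial if $\mu=\delta_0$. Otherwise fix a small $\delta>0$ with $\mu(\delta,\infty)>0$. Put $t_0=0$ and $t_j=\delta(1+\delta)^{j-1}$ for $j\ge1$. Choose $J\ge1$ such that
\[
\mu(t_J,\infty)>0\quad\text{and}\quad\int_{r>t_{J+1}}r^2\,\mu(dr)\le\delta\,.
\]
If $\mu$ has bounded support, the largest $J$ with the first property works.

Let $\mathcal D\subset\mathbb R^{1+J}$ be the convex hull of the vectors $(\Var(U),\PP(D>t_0),\dots,\PP(D>t_{J-1}))$, where $U$ is finitely supported and $D\le t_J$. Put $q_j=\mu(t_{j+1},\infty)>0$ for $j<J$, and
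\[
v_\delta\coloneqq\sup\{x:(x,p)\in\mathcal D,\ p_j\le q_j\text{ for all }j<J\}\,.
\]
A mixture that meets these constraints satisfies \eqref{eq:feas}, by monotonicity on each interval $[t_j,t_{j+1})$. So $v_\delta\le v^*$.

The origin lies in $\mathcal D$ and is strictly feasible. Lagrange duality therefore provides $y_j\ge0$ with $x-\sum_jy_j(p_j-q_j)\le v_\delta$ on $\mathcal D$. Evaluating at the origin shows that $\tau\coloneqq v_\delta-\sum_jy_jq_j\ge0$. Evaluating at the vector of $U/(1+\delta)$ gives $\Var(U)\le(1+\delta)^2\tau+\E\beta(D)$ for all finitely supported $U$, where
\[
\beta(r)\coloneqq\begin{cases}(1+\delta)^2\sum_jy_j1_{r>(1+\delta)t_j}&\text{if }r\le t_{J+1}\,,\\ \infty&\text{otherwise.}\end{cases}
\]
By Lemma \ref{lem:cap}, $\sigma^2=(1+\delta)^2\tau$ and $b(r)=\min\{\beta(r),r^2/2\}$ form a splitting. On $(\delta,t_{J+1}]$ we have $\beta(r)=(1+\delta)^2\sum_jy_j1_{r>t_{j+1}}$, and elsewhere we use $b(r)\le r^2/2$. Hence
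\[
v(\mu)\le(1+\delta)^2\Big(\tau+\sum_jy_jq_j\Big)+\frac{\delta^2+\delta}2\le(1+\delta)^2v^*+\frac{\delta^2+\delta}2\,.
\]
Now let $\delta\to0$.

\emph{Part 2.} Let $w\ge\tilde w$. Let $(U,W)$ equal $(r,w)$ with probability $p$ and $(0,\tilde w)$ otherwise. Up to $O(p^2)$, the assumed inequality reads
\[
\tilde w+p\,(we^{\lambda r}-\tilde w-\lambda r\tilde w)\le\tilde w+2p\,(\Gamma(w,\tilde w,r)-\tilde w)\,.
\]
Let $p\to0$ and compare with the identity in \eqref{eq:G0}.

\emph{Part 3.} Fix $r\in(c,2c]$. Let $U=r$ with probability $p$, and let $U$ be uniform on $\{0,c\}$ otherwise. Then $\Var(U)=c^2/4+p\,r(r-c)+O(p^2)$ and $\E b(D)=p(1-p)b(r)$. Letting $p\to0$ in \eqref{eq:split} gives $b(r)\ge r(r-c)=b_c(r)$.
\end{proof}

\end{document}
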